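# Instance-Optimal Cluster Recovery in the Labeled Stochastic Block Model with Corrupted Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ariu, Proutiere and Yun gave a parameter-free, nearly linear-time algorithm for the Labeled Stochastic Block Model (LSBM) that misclassifies $ne^{-(1-o(1))nD}$ of the $n$ nodes in expectation, where $D$ is an instance-specific divergence. We extend this guarantee to data in which an adversary has rewritten all labels incident to $m$ nodes, and we determine the cost of the corruption. Let the degrees be of order $d\to\infty$ and let $m=o(n/\sqrt d)$. For every fixed $\gamma>0$, our algorithm misclassifies at most $ne^{-(1-\gamma)nD}+O(m/\sqrt d)$ honest nodes in expectation, up to a polynomially small term. For $m\gg d$ we prove a matching lower bound $\Omega(m/\sqrt d)$ on every instance. The algorithm runs in nearly linear time and knows neither $m$ nor any model parameter. For $m=0$ we recover the earlier theorem and its running time, with two of its assumptions removed.

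## 1 Introduction

Community detection asks for a partition of a set of nodes from their pairwise interactions. In the LSBM (Heimlicher et al., 2012), each interaction carries a random label whose law depends on the clusters of its endpoints. The best error exponent for each instance is known (Yun & Proutiere, 2016), and Ariu et al. (2025) attain it in expectation in nearly linear time.

These guarantees require every node to follow the model, and Ariu et al. leave adversarial noise as an open direction. We ask how many nodes may misbehave before the guarantee fails for the others. Over a wide range of error targets $s$, the answer is of order $s$ times the square root of the degree.

**The Labeled Stochastic Block Model.** Each node $v$ of a set $\mathcal I$ of size $n$ independently receives a cluster $\sigma(v)\in[K]$ with law $\alpha$. Given $\sigma$, each pair independently receives a *clean label* $x^0_{uv}\in\{0,\dots,L\}$ with law $p(\sigma(u),\sigma(v),\cdot)$, where $p$ is symmetric in its first two arguments. The integers $K\ge2$ and $L$ and the positive vector $\alpha$ are fixed, while $p$ depends on $n$.

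Label $0$ has the largest overall probability, and a pair with any other label is an *edge*. Put $\bar p=\max_{i,j,\ell\ge1}p(i,j,\ell)$ and $d=n\bar p$. Throughout, $d\to\infty$, and we keep the first two assumptions of Ariu et al., with constants $\eta,\beta>0$:

- **(A1)** $p(i,j,\ell)\le\eta\, p(i,k,\ell)$ for all $i,j,k$ and $\ell\ge0$.
- **(A2)** $\sum_k\sum_{\ell\ge1}(p(i,k,\ell)-p(j,k,\ell))^2\ge\beta\bar p^2$ for all $i\ne j$.

**Corrupted nodes.** After seeing $(\sigma,x^0)$, a possibly randomized adversary picks a set $B$ of at most $m$ nodes and changes arbitrarily the labels of pairs meeting $B$. Nodes outside $B$ are *honest*. The algorithm has private randomness and receives the list $\mathcal E$ of edges of the resulting labeling $x$, with their labels.

### 1.1 Notation

The divergence of the instance is
$$D=\min_{i\ne j}\ \min_{y}\ \max_{u\in\{i,j\}}\ \sum_k\alpha_k\,\mathrm{kl}\big(y(k),p(u,k,\cdot)\big),$$
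where $y$ ranges over $K$-tuples of label distributions. We have $nD\asymp d$ (Appendix A). If an algorithm $\pi$ outputs $\hat\sigma:\mathcal I\to\mathbb N$, its error is
$$\varepsilon^\pi(n)=\min_{\theta\text{ injective}}\big|\{v\notin B:\hat\sigma(v)\ne\theta(\sigma(v))\}\big|.$$

Let $A^\ell$ and $A^{0,\ell}$ be the observed and clean adjacency matrices of label $\ell\ge1$, and let $M^\ell_{uv}=p(\sigma(u),\sigma(v),\ell)$. We write $e(v,S)$ and $e^0(v,S)$ for the numbers of observed and clean edges from $v$ to $S$. For a matrix $X$, the matrix $X_W$ has all entries outside $W\times W$ set to zero. Unmarked norms are Euclidean or spectral. Constants $c,C$ may depend on $K,L,\alpha,\eta,\beta$ and on the exponent $r$ below, and $n$ is always large.

### 1.2 Main Results

Our starting point is Theorem 1.2 of Ariu et al. It assumes $m=0$, $d=O(\log n)$, and a third condition (A3) that excludes very rare labels. It gives at most $s$ errors, in expectation and with high probability, in $O(n\log^3n)$ operations. Its condition $\liminf nD/\log(n/s)\ge1$ enters the proof in the form
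$$s\ge n\exp\big(-nD+d/\log^3d\big),\tag{1}$$
and we read it in that sense.

**Instance-specific lower bound.** In the sparse regime, no algorithm improves on the exponent $nD$, even for $m=0$ (Yun & Proutiere, 2016). Corruption creates a second obstruction.

**Theorem 1.1.** *There are $c,C>0$ such that, whenever $Cd\le m\le n/\sqrt d$, some adversary forces every algorithm $\pi$, even one that knows $\alpha,p,m$, to satisfy*
$$\mathbb E[\varepsilon^\pi(n)]\ge c\,m/\sqrt d .$$

**A robust instance-optimal algorithm (upper bound).** The algorithm RIAC of Section 3 matches both lower bounds. It uses none of $K,\alpha,p,m$.

**Theorem 1.2.** *For every fixed $r\ge1$ there are $c,C>0$ with the following property. If $d^{-1/20}\le\gamma\le1/2$ and $m\le c\gamma^2n/\sqrt d$, then against every adversary*
$$\mathbb E[\varepsilon^{\mathrm{RIAC}}(n)]\le ne^{-(1-\gamma)nD}+\frac{Cm}{\gamma^3\sqrt d}+n^{-r}.$$
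*With probability $1-o(1)$, RIAC uses $O((n+|\mathcal E|)\log^3n)$ arithmetic operations, and $O((n+|\mathcal E|)\log^2n)$ if $m=0$.*

This contains the theorem of Ariu et al. Take $m=0$, $\gamma nD=d/(2\log^3d)$ and $r$ large. For $d=O(\log n)$, condition (1) then gives $\mathbb E[\varepsilon^{\mathrm{RIAC}}]=o(s)$, and Markov's inequality gives the high-probability statement. The cost is $O(n\log^3n)$. Assumption (A3) is not needed, and Theorem 1.2 holds at every density.

The two theorems together give a necessary and sufficient condition.

**Corollary 1.3.** *Let $\sqrt d\ll s\le n/d$ and $\liminf nD/\log(n/s)>1$. Some algorithm achieves $\mathbb E[\varepsilon^\pi(n)]=o(s)$ against every adversary if and only if $m=o(s\sqrt d)$. In that case RIAC does.*

For larger budgets we have an upper bound that we do not claim is sharp.

**Corollary 1.4.** *Let $1\le m=o(n)$ be known, and fix $\gamma\in(0,1/2]$ and $r\ge1$. A nearly linear-time algorithm has expected error at most*
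$$ne^{-(1-\gamma)nD}+O\Big(m/\sqrt d+(m^2/n)\sqrt{\log(n/m)}\Big)+n^{-r}.$$

## 2 Related Work

### 2.1 Community Detection in the SBM

**Asymptotically accurate recovery.** Zhang & Zhou (2016) found the minimax exponent for the Stochastic Block Model (SBM, $L=1$), and Gao et al. (2017) attained it in polynomial time. For general connectivity matrices, Zhou & Li (2018) obtain the risk up to a constant factor, and Liu et al. (2026) reach the optimal exponent in expectation by variational EM. Their lower-order terms are finer than ours, but they allow neither labels nor corruption.

**Exact recovery.** Abbe & Sandon (2015) characterized exact recovery in the general SBM by the Chernoff–Hellinger divergence, of which $D$ is the labeled analogue.

### 2.2 Comparison with Previous Work on Robust Recovery Rates

The closest work is Liu & Moitra (2022). For the SBM with one within-cluster and one between-cluster probability, they misclassify $O(m)$ nodes in addition to the minimax term. They use semidefinite programming and know the parameters and $m$. Ding et al. (2026) bring node-robust minimax recovery close to the Kesten–Stigum threshold in the balanced symmetric model.

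Liu and Moitra count errors over all nodes, where order $m$ is unavoidable. For the honest nodes, their bound gives only $O(m)$. We reduce this to $O(m/\sqrt d)$ and show that this order is optimal. We also attain the instance-specific exponent of the general LSBM, in nearly linear time and without parameters. On the other hand, Liu and Moitra allow bounded degrees, weaker separation than (A2), a constant fraction of corrupted nodes and monotone changes. We do not treat those cases.

Hopkins et al. (2026) consider two communities at bounded degree. They come within any fixed additive constant of the optimal accuracy, in nearly linear time, under a small fraction of edge corruptions. Their result does not address vanishing error rates.

### 2.3 Other Related Work

Several of our tools are borrowed.

- Likelihood refinement and its contraction analysis follow Yun & Proutiere (2016) and Ariu et al.
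- Deleting a high-degree node together with a random neighbor comes from Ding et al. (2023). Mohanty et al. (2024) use a related randomized trimming.
- Spectral filtering is due to Diakonikolas et al. (2016), and Acharya et al. (2022) apply it to graphs. Sketched scores from matrix exponentials and powers appear in Dong et al. (2019) and Diakonikolas et al. (2022).
- Refining a partition by test vectors is in the spirit of Frieze & Kannan (1999).

To our knowledge, the veto step of Section 3 and the grid construction behind Theorem 1.1 are new.

## 3 Robust Instance-Adaptive Clustering Algorithm

RIAC computes a rough partition and improves it by likelihood. It then identifies a small set of *suspects*, and lets each suspect veto about $\sqrt d$ of its neighbors before the final classification.

### 3.1 Algorithms

**Algorithm 1 (RIAC).**

1. *Scale.* Let $d_0$ be the first $t\in\{1,2,4,\dots\}$ for which $\mathrm{Prune}(t)$ keeps at least $n/2$ nodes.
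2. *Initialization.* Run Algorithm 2 to get $\hat\sigma$ and block averages $\hat p$. Put $\hat d=n\max\hat p$. Define $\tilde p(i,k,\ell)=\hat p(i,k,\ell)+\hat d^{\,0.9}/n$ for $\ell\ge1$, and $\tilde p(i,k,0)=1-\sum_{\ell\ge1}\hat p(i,k,\ell)$.
3. *Improvement.* Let $V_2=\mathrm{Prune}(20L\hat d)$. Apply $\mathrm{Sweep}(V_2)$ a total of $\lceil\log_2n\rceil+1$ times.
4. *Filtering.* Compute $\hat M^\ell$ from $V_2$ and the current partition. Let $W=\mathrm{Filter}\big(\sum_\ell(A^\ell_{V_2}-\hat M^\ell),\,V_2,\,\hat d^{\,3/4}\big)$. The suspects are the nodes outside $W$.
5. *Vetoes.* Set $W'=W$. Each suspect in turn repeats the following $\lceil\hat d^{\,1/2}\rceil$ times: if it has a neighbor in $W'$, it deletes a uniformly random one from $W'$.
6. Apply $\mathrm{Sweep}(W')$ and output $\hat\sigma$.

**Algorithm 2 (Spectral initialization).**

1. Let $V_1=\mathrm{Prune}(d_0\log d_0)$, $\mathcal P=\{\mathcal I\}$ and $\delta=d_0^{-1/10}$.
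2. For each $\ell\ge1$, do the following, restarting this step as soon as a test splits a part.
   - Run $\mathrm{Test}(\mathbf 1_S,\ell)$ for every $S\in\mathcal P$.
   - Compute $\hat M^\ell$ from $V_1$ and $\mathcal P$, and run $\mathrm{Filter}(A^\ell_{V_1}-\hat M^\ell,\mathcal I,d_0^{0.99})$. As soon as a probe $\xi\ne0$ is drawn, run $\mathrm{Test}(y,\ell)$, where $y$ is $\sqrt{\delta n}\,\xi/\|\xi\|$ clipped entrywise to $[-1,1]$.
3. Return $\mathcal P$ and its block averages.

The subroutines are as follows. If any quantity is undefined, the output is arbitrary.

**Prune$(t)$.** Start from the observed graph. While some node has degree above $t$, delete it together with a uniformly random remaining neighbor. Return the remaining nodes.

**Block averages.** Given a set $V$ and a partition of $\mathcal I$, put $\hat p(S,S',\ell)=\mathbf 1_S^\top A^\ell_V\mathbf 1_{S'}/(|S||S'|)$ for parts $S,S'$. The matrix $\hat M^\ell$ takes this value on $S\times S'$.

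**Filter$(X,W,\lambda)$.** Let $R=\lceil\log n\log d_0\rceil$ and $q=\lceil50\log n/\log d_0\rceil$. Repeat the following *round*.

- Draw independent standard Gaussian vectors $g_1,\dots,g_R$ and form the *probes* $\xi_j=(X_W)^qg_j$.
- Put $\hat\tau_v=R^{-1}\sum_j\xi_j(v)^2$ and $\hat\Phi=\sum_v\hat\tau_v$. If $\hat\Phi\le0.9\lambda^{2q}$, return $W$.
- Otherwise delete nodes from $W$ one at a time, with probabilities proportional to $\hat\tau_v$, until the deleted scores total at least $\hat\Phi/10$.

**Test$(y,\ell)$.** Put $z=A^\ell_{V_1}y/d_0$. Look for $S\in\mathcal P$ and $a\in\delta^2\mathbb Z$ such that fewer than $\delta n$ nodes of $S$ satisfy $|z_v-a|\le2\delta^2$, while $\{v\in S:z_v<a\}$ and $\{v\in S:z_v\ge a\}$ each have at least $\delta n$ nodes. If such a pair exists, split $S$ into these two sets.

**Sweep$(W)$.** Simultaneously for all $v\in\mathcal I$, replace $\hat\sigma(v)$ by a maximizer over $k$ of
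$$\sum_{w\in W\setminus\{v\}}\log\tilde p(k,\hat\sigma(w),x_{vw}).$$

## 4 Theoretical Guarantees

This section proves the error bound of Theorem 1.2. The supporting statements are proved in Appendices A–C, and the running time and corollaries in Appendix D.

### 4.1 Well-Behaved Nodes

Let $p^+=p+d^{0.9}/n$ on labels $\ell\ge1$, and $p^+=p$ on label $0$. Define the clean margins
$$\Lambda_j(v)=\sum_{w\ne v}\log\frac{p^+(\sigma(v),\sigma(w),x^0_{vw})}{p^+(j,\sigma(w),x^0_{vw})}.$$
Let $Q$ be the set of nodes of clean degree above $8Ld$. Let $Z$ consist of $Q$, the clean neighbors of $Q$, and all $v$ with $\Lambda_j(v)\le\gamma nD/2$ for some $j\ne\sigma(v)$.

**Proposition 4.1.** *There is an event $\Omega$, determined by the clean data, on which:*

1. *every cluster $k$ has $\alpha_kn\pm\sqrt n\log n$ nodes;*
2. *$|Z|\le n/d^2$;*
3. *if $|V^c|\le5n/d$ and the clean graph on $V$ has degrees at most $t$, where $t\ge d$, then $\|A^{0,\ell}_V-M^\ell\|\le C\sqrt t$ for all $\ell$.*

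*Moreover, $\mathbb E[|Z|\mathbf 1_\Omega]+n\mathbb P(\Omega^c)=o(ne^{-(1-\gamma)nD}+n^{-r})$.*

From now on we condition on clean data in $\Omega$ and on the adversary's move. Put $F=B\cup Z$ and $f=|F|\le2n/\sqrt d$. Taking $V=Q^c$ above gives
$$\|A^{0,\ell}_{Q^c}-M^\ell\|\le C\sqrt d,\qquad\text{hence}\qquad\|(A^\ell-M^\ell)_{F^c}\|\le C\sqrt d.\tag{2}$$

"With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$ over the algorithm's randomness. Expectations below are restricted to the event that all w.o.p. statements hold. Its complement adds $n^{-\omega(1)}$ to the expected error.

Call a deletion step *$a$-charged* to a fixed set $J$ if, given the past, it deletes a member of $J$ with probability at least $a$.

**Lemma 4.2.** *The number of $a$-charged steps has expectation at most $|J|/a$, and w.o.p. it is at most $1+(2|J|+\log^2n)/a$.*

**Lemma 4.3.** *(a) If $t\ge16Ld$, the set $V=\mathrm{Prune}(t)$ satisfies $\mathbb E|V^c|\le4f$, and w.o.p. $|V^c|\le C(f+\log^2n)$. Also $d_0\asymp d$ w.o.p. These claims need only $f=o(n)$.*

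*(b) Suppose the observed graph on $V$ has degrees at most $t$, where $t\ge d$. Put $\zeta=d^{-1/2}+(f+|V^c|)t/(nd)$. Then*
$$\|(A^\ell_V-M^\ell)y\|_1\le C\zeta nd\quad\text{for all }y\in[-1,1]^n.\tag{3}$$
*If a partition differs on $\rho n=o(n)$ nodes from a partition into unions of clusters, its block averages are within $C(\zeta+\rho)\bar p$ of the averages of $M^\ell$ over the corresponding unions.*

### 4.2 Spectral Clustering Initialization

Consider a call to Filter with $X$ symmetric, $\|X\|\le d^2$ and $\lambda\ge1$. Fix a set $J$ before the call. A round is *safe* if all its probes satisfy
$$\|X_{J^c}\,\xi\|\le\lambda d_0^{-1/50}\|\xi\|.$$

**Lemma 4.4.** *W.o.p., there are $O(\log n)$ rounds and the returned set satisfies $\|X_W\|\le\lambda$. In every safe round that does not return, $\sum_{v\in J}\hat\tau_v\ge\hat\Phi/5$, and so all its deletions are $\frac1{10}$-charged to $J$.*

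In Algorithm 2, each round either reveals a split or is safe. This leads to the following guarantee.

**Theorem 4.5.** *W.o.p., Algorithm 2 returns $K$ parts. After renaming them, at most $d^{-1/4}n$ nodes are misclassified, and $|\hat p(i,k,\ell)-p(i,k,\ell)|\le Cd^{-1/4}\bar p$ for all $i,k$ and $\ell\ge1$.*

In particular, $\hat d=(1+O(d^{-1/4}))d$.

### 4.3 Likelihood-Based Improvements

For a small constant $c_1$, call a node $v\notin F$ *exposed to $W$* if $e(v,B\cap W)>c_1\gamma d$.

**Lemma 4.6.** *Let $U$ contain $F$, $W^c$ and all currently misclassified nodes, and suppose $|U|\le c_1\gamma n/(2L)$. Among the nodes outside $F$ that are not exposed to $W$, at most $C|U|/(\gamma^2d)$ are misclassified after $\mathrm{Sweep}(W)$.*

**Proposition 4.7.** *Let $U$ consist of $F$, $V_2^c$ and the nodes misclassified after Step 3. W.o.p., $|U|\le C(f+|V_2^c|+m/\gamma)\le Cn/\sqrt d$.*

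*Proof.* Define $U_t$ in the same way after $t$ sweeps. Degrees in $V_2$ are $O(d)$, so at most $Cm/\gamma$ nodes of $V_2$ are exposed to $V_2$. Put $a=f+|V_2^c|+Cm/\gamma$. Then $a\le Cn/\sqrt d$ by Lemma 4.3, and $|U_0|\le Cd^{-1/4}n$ by Theorem 4.5.

Since $\gamma\ge d^{-1/20}$, Lemma 4.6 applies inductively and gives $|U_{t+1}|\le a+|U_t|/2$. Hence $|U|\le2a+1/2$. Either $a=0$ or $a\ge1$, so $|U|\le3a$. ∎

### 4.4 Filtering and Vetoes

**Proposition 4.8.** *We have $\mathbb E|W^c|\le Cf/\gamma$, and w.o.p. $|W^c|\le C(f/\gamma+\log^2n)$. The expected number of nodes exposed to $W'$ is at most $Cm/(\gamma^2\sqrt d)$.*

*Proof.* Let $X$ be the matrix in Step 4. By Lemma 4.3(b) and Proposition 4.7, the new block averages are within $Cd^{-1/2}\bar p$ of $p$. With (2), this gives $\|X_{U^c}\|\le C\sqrt d$. Every round is therefore safe for $J=U$. Lemmas 4.2–4.4 and Proposition 4.7 give the bounds on $|W^c|$, together with $\|X_W\|\le Cd^{3/4}$.

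*Nodes in $W$.* For $v\in W$,
$$e(v,B\cap W)=(X_W\mathbf 1_B)_v+O(dm/n),$$
and the last term is at most $c_1\gamma d/2$. So the number of nodes of $W$ exposed to $W$, and hence the number exposed to $W'\subseteq W$, is at most
$$\frac{4\|X_W\|^2m}{(c_1\gamma d)^2}\le\frac{Cm}{\gamma^2\sqrt d}.$$

*Suspects.* Suppose $v\notin F\cup W$ is exposed to the final $W'$. Since $W'$ only shrinks, $v$ had more than $c_1\gamma d$ neighbors in $B\cap W'$ at each of its vetoes. It has at most $8Ld$ honest neighbors. All its $\lceil\hat d^{\,1/2}\rceil$ vetoes were therefore $c\gamma$-charged to $B$.

By Lemma 4.2, the expected total number of such vetoes is at most $Cm/\gamma$. So the expected number of such suspects is at most $Cm/(\gamma\sqrt d)$. ∎

*Proof of the error bound in Theorem 1.2.* Put $U'=U\cup(W')^c$, so that $|U'|\le|U|+C\sqrt d\,|W^c|$. W.o.p.,
$$|U'|\le C\sqrt d\,(f/\gamma+\log^2n)\le c_1\gamma n/(2L).$$
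The second inequality uses $f\le c\gamma^2n/\sqrt d+n/d^2$ with $c$ small, and $d\le n$. Also $\mathbb E|U'|\le Cf\sqrt d/\gamma$.

Apply Lemma 4.6 to the last sweep. The expected number of misclassified honest nodes is at most
$$|Z|+\frac{Cm}{\gamma^2\sqrt d}+\frac{C\,\mathbb E|U'|}{\gamma^2d}\le2|Z|+\frac{Cm}{\gamma^3\sqrt d},$$
because $\gamma^3\sqrt d\to\infty$. Now average over the clean data, bound the error by $n$ outside $\Omega$, and use Proposition 4.1. ∎

### 4.5 Technical Challenges in the Robust Analysis

A filter cannot tell an attacker from its victim. Discarding all suspects would therefore cost order $m$ honest errors, so the suspects must be classified too.

With $b$ vetoes per suspect, about $m/b$ victims keep too many corrupted neighbors. But corrupted suspects also cast vetoes. They can remove $mb$ honest nodes, which can harm about $mb/d$ others. The choice $b=\sqrt d$ balances these two losses, and Appendix E shows that no method avoids this trade-off.

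## 5 Conclusion

The instance-optimal guarantee for the LSBM survives node corruption. For $d\ll m\ll n/\sqrt d$, the additional error on honest nodes has order exactly $m/\sqrt d$, and attaining it requires neither the parameters nor more than nearly linear time. We have not determined the optimal order for $m=o(d)$ or for $m\gg n/\sqrt d$.

## A The Divergence and Proof of Proposition 4.1

**The divergence.** By (A1) and symmetry, the probabilities of a given label in any two blocks are within a factor $\eta^2$. Thus $p(i,j,0)\ge c$ and $\sum_{\ell\ge1}p(i,j,\ell)\ge\bar p/\eta^2$. The minimax theorem gives
$$D=\min_{i\ne j}\max_{t\in[0,1]}\sum_k\alpha_kh_{ijk}(t),\qquad h_{ijk}(t)=-\log\sum_{\ell\ge0}p(i,k,\ell)^{1-t}p(j,k,\ell)^t.$$
The term $\ell=0$ is at least $\max(c,1-L\bar p)$. Hence $0\le h_{ijk}\le C\bar p$, and $nD\le1.1Ld$ when $L\bar p\le1/8$. Also
$$h_{ijk}(1/2)\ge\sum_{\ell\ge1}\frac{(p(i,k,\ell)-p(j,k,\ell))^2}{8\bar p},$$
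so (A2) gives $nD\ge cd$.

**Item 1** fails with probability $n^{-\omega(1)}$ by Hoeffding's inequality.

**Item 3.** We use Theorem 2.1 of Le et al. (2017). Consider a graph with independent edges, adjacency matrix $A$, and $\Delta=n\max_{uv}\mathbb EA_{uv}$. For $r\ge1$, the following holds with probability at least $1-n^{-r}$. If the edges incident to any set of at most $10n/\Delta$ nodes are deleted, leaving a matrix $A'$ of maximum degree $\Delta'$, then
$$\|A'-\mathbb EA\|\le Cr^{3/2}(\sqrt\Delta+\sqrt{\Delta'}).$$

Let $\ell^*$ be a label attaining $\bar p$. Given $\sigma$ satisfying item 1, apply this with exponent $r+2$ to $A^{0,\ell^*}$ and to each $A^{0,\ell^*}+A^{0,\ell}$, $\ell\ne\ell^*$. These all have $\Delta\in[d,2d]$. Subtracting gives item 3, since the diagonal of $M^\ell$ has norm at most $1$.

**The set $Z$.** If $L\bar p>1/8$, then $Q$ is empty. Otherwise, let $N$ be the clean degree of a node. Then
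$$\mathbb E[(1+N)\mathbf 1_{N>8Ld}]\le\mathbb Ee^{2N-8Ld}\le e^{(e^2-9)Ld}\le e^{-nD}.$$
So $Q$ and its neighbors number at most $ne^{-nD}$ in expectation.

Next, if $a,b\ge0$ are within a factor $\eta$ of each other and $u>0$, then $(a+u)^{1-t}(b+u)^t\le a^{1-t}b^t+\eta u$. Fix $\sigma$ satisfying item 1, with $\sigma(v)=i$. For the maximizing $t$,
$$\mathbb Ee^{-t\Lambda_j(v)}\le\prod_{w\ne v}\Big(e^{-h_{ij\sigma(w)}(t)}+L\eta d^{0.9}/n\Big)\le e^{-nD+Cd^{0.9}}.$$
Here the fluctuation of the cluster sizes contributes $O(d\log n/\sqrt n)=O(d^{0.9})$ to the exponent.

By Markov's inequality, the expectation of $|Z|$ restricted to item 1 is at most
$$z:=Cn\exp(-nD+\gamma nD/2+Cd^{0.9}).$$
Thus item 1 holds and item 2 fails with probability at most $d^2z/n$. Finally, $d^2z=o(ne^{-(1-\gamma)nD})$ because $\gamma nD\ge cd^{0.95}$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 4.2

At most $|J|$ steps delete a member of $J$, which gives the bound on the expectation. Let $N=\lceil(2|J|+\log^2n)/a\rceil$. Comparison with a binomial variable shows that more than $N$ charged steps occur with probability at most
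$$\mathbb P(\mathrm{Bin}(N,a)\le|J|)\le e^{-Na/8}\le e^{-(\log^2n)/8}.\qquad∎$$

### B.2 Proof of Lemma 4.3

(a) A node outside $F$ has at most $8Ld$ honest neighbors. If its remaining degree exceeds $16Ld$, at least half of its remaining neighbors lie in $B$. Every step of Prune is therefore $\frac12$-charged to $F$, and Lemma 4.2 bounds $|V^c|$. In particular $d_0\le32Ld$ w.o.p.

Conversely, any $n/2$ nodes include a set $H\subseteq F^c$ of at least $n/3$ nodes. By (2), the average degree in $H$ is at least $|H|\bar p/\eta^2-C\sqrt d\ge cd$. So $d_0\ge cd$.

(b) By (2), entries with both indices in $V\setminus F$ contribute at most $Cn\sqrt d$ to (3). The other entries of $A_V^\ell$ sum to at most $2ft$, and those of $M^\ell$ to at most $2(f+|V^c|)d$. This proves (3).

For the block averages, use (3) to replace $A_V^\ell$ by $M^\ell$. Then move the $\rho n$ differing nodes, using $0\le M^\ell_{uv}\le\bar p$ and the fact that all parts have size $\Omega(n)$. ∎

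### B.3 Proof of Lemma 4.4

In a given round put $Y=X_W$, $\tau_v=(Y^{2q})_{vv}$ and $\Phi=\operatorname{tr}Y^{2q}$.

For a fixed vector $u$, we have $R^{-1}\sum_j\langle u,g_j\rangle^2\in(1\pm0.1)\|u\|^2$ except with probability $2e^{-cR}=n^{-\omega(1)}$. There are at most $n+1$ rounds. So w.o.p. this holds in every round for all rows of $Y^q$ and of $X_{J^c}Y^q$. In particular $\hat\tau_v\in(1\pm0.1)\tau_v$. On return, $\Phi\le\lambda^{2q}$, and hence $\|X_W\|\le\lambda$.

**Number of rounds.** Let $W_1\subset W$ be the set left after a round. Let $u_a$ be orthonormal eigenvectors of the principal submatrix on $W_1$, extended by zero. Jensen's inequality gives
$$\operatorname{tr}(X_{W_1})^{2q}=\sum_a(u_a^\top Yu_a)^{2q}\le\sum_au_a^\top Y^{2q}u_a=\sum_{v\in W_1}\tau_v\le0.92\,\Phi.$$
Initially $\Phi\le nd^{4q}=n^{O(1)}$, so there are $O(\log n)$ rounds.

**Safe rounds.** Let $P$ be the coordinate projection onto $J$. Since $Y=Y_{J^c}+PY+YP-PYP$, and $Y$ is supported on $W\times W$,
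$$\Phi=\operatorname{tr}(X_{J^c}Y^{2q-1})+2\operatorname{tr}(PY^{2q})-\operatorname{tr}(PYPY^{2q-1}).$$
In an eigenbasis of $Y$ with eigenvalues $\mu_a$, the last trace equals $\sum_{a,b}P_{ab}^2\mu_a\mu_b^{2q-1}$. Young's inequality and the identity $\sum_bP_{ab}^2=P_{aa}$ bound its absolute value by $\operatorname{tr}(PY^{2q})$. Therefore
$$\Phi\le\|X_{J^c}Y^q\|_F\,\|Y^{q-1}\|_F+3\sum_{v\in J}\tau_v.$$

Safety gives $\|X_{J^c}Y^q\|_F\le2\lambda d_0^{-1/50}\Phi^{1/2}$. Hölder's inequality gives $\|Y^{q-1}\|_F\le n^{1/(2q)}\Phi^{1/2-1/(2q)}$, where $n^{1/(2q)}\le d_0^{1/100}$. If the round does not return, then $\Phi^{1/(2q)}\ge\lambda/2$.

The first term is thus at most $4d_0^{-1/100}\Phi\le\Phi/4$. Hence $\sum_{v\in J}\tau_v\ge\Phi/4$, and so $\sum_{v\in J}\hat\tau_v\ge\hat\Phi/5$. Before each deletion, less than $\hat\Phi/10$ has been removed, so $J$ still carries at least $\hat\Phi/10$. ∎

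### B.4 Proof of Lemma 4.6

By Theorem 4.5, $|\log(\tilde p/p^+)|$ is $O(d^{-0.15})$ on nonzero labels and $O(d^{-1/4}\bar p)$ on label $0$. For both $p^+$ and $\tilde p$, log-ratios between two candidate clusters are $O(1)$ on nonzero labels and $O(\bar p)$ on label $0$.

Fix $v\notin F$ and $j\ne\sigma(v)$. Compare the score of $\sigma(v)$ minus the score of $j$ with $\Lambda_j(v)$, term by term.

- A node $w\notin U$ is honest, correctly classified and in $W$. Since $v$ has at most $8Ld$ clean edges, these nodes contribute a total discrepancy $O(d^{0.85})$.
- Nodes $w\in U$ contribute $O\big(e^0(v,U)+e(v,B\cap W)+\bar p|U|\big)$.

Since $\Lambda_j(v)>\gamma nD/2\ge c\gamma d$, for small enough $c_1$ an unexposed $v$ is classified correctly unless $e^0(v,U)>c_1\gamma d$.

Neither $v$ nor any clean neighbor of $v$ is in $Q$. So $e^0(v,U)$ is the $v$-th entry of $\sum_\ell A^{0,\ell}_{Q^c}\mathbf 1_U$. The entries of $\sum_\ell M^\ell\mathbf 1_U$ are at most $L\bar p|U|\le c_1\gamma d/2$. By (2), the difference of these two vectors has squared norm at most $Cd|U|$. Hence at most $C|U|/(\gamma^2d)$ nodes $v\notin F$ have $e^0(v,U)>c_1\gamma d$. ∎

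## C Proof of Theorem 4.5

Put $\rho=d^{-1/4}$. By Lemma 4.3, w.o.p. $|V_1^c|\le Cn/\sqrt d$, and (3) holds for $V_1$ with $\zeta\le Cd^{-1/2}\log d$.

**Splits respect clusters.** We show by induction that after $j$ splits there is a surjection $\phi:[K]\to\mathcal P$ for which at most $j\rho n/K$ nodes are *misplaced*, meaning $v\notin\phi(\sigma(v))$. In particular $j\le K-1$.

In a test, $z^*=M^\ell y/d_0$ is constant on clusters. By (3), at most $C\zeta n/\delta^2\le\rho n/K$ nodes are *exceptional*, meaning $|z_v-z_v^*|>\delta^2$. So at most $\rho n<\delta n$ nodes are misplaced or exceptional.

Suppose $S$ is split at $a$. No cluster in $\phi^{-1}(S)$ has $z^*$ within $\delta^2$ of $a$, since it would put more than $\delta n$ nodes within $2\delta^2$ of $a$. The nonexceptional nodes of each such cluster therefore lie on one side, and we assign the cluster to that side. Each side has at least $\delta n$ nodes, so it receives a cluster. This completes the induction.

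**Tests detect differences.** Suppose $z^*$ varies by at least $\delta$ over the clusters in $\phi^{-1}(S)$. Two consecutive values then differ by at least $\delta/K$. Some $a\in\delta^2\mathbb Z$ between them is farther than $3\delta^2$ from both, and it yields a split.

Let $S^*$ be the union of the clusters in $\phi^{-1}(S)$, and let $\Pi$ be the projection that averages over each $S^*$. Fix $\ell$ and write $M=M^\ell$. We have shown that a test without a split implies
$$\|(I-\Pi)My\|_\infty\le\delta d_0.\tag{4}$$

**Rounds without a split are safe.** Put $E=M-\Pi M\Pi$ and $X=A^\ell_{V_1}-\hat M^\ell$. Let $J$ consist of $F$, $V_1^c$ and the misplaced nodes, so $|J|\le2\rho n$.

On $J^c\times J^c$ we have $X=(A^\ell-M)+E+(\Pi M\Pi-\hat M^\ell)$, and the last matrix has entries $O(\rho\bar p)$ by Lemma 4.3(b). Also $|E_{uv}|\le\bar p$, so $\|E-E_{J^c}\|_F\le C\sqrt\rho\,d$. With (2), this gives
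$$\|X_{J^c}-E\|\le Cd^{7/8}.\tag{5}$$

Filter is called only after the tests with $y=\mathbf 1_S$ have produced no split. By (4) and $|S\triangle S^*|\le\rho n$, the entries of $(I-\Pi)M\Pi$ are $O(\delta\bar p)$. Now $E=(I-\Pi)M+\Pi M(I-\Pi)$, and the second term is the transpose of that matrix. So every $y$ whose test produces no split satisfies $\|Ey\|_\infty\le C\delta d$.

Scale a probe so that $\|\xi\|^2=n$, and let $y$ be its clipped version. Then
$$\|\xi-\delta^{-1/2}y\|_1\le\sum_v|\xi(v)|\,\mathbf 1_{|\xi(v)|>\delta^{-1/2}}\le\sqrt\delta\,n.$$
If $y$ produces no split, it follows that $\|E\xi\|_\infty\le C\sqrt\delta\,d$. By (5), $\|X_{J^c}\xi\|\le Cd^{0.95}\|\xi\|\le d_0^{0.97}\|\xi\|$. A round in which no probe produces a split is therefore safe.

**The final partition is correct.** Filter is called at most $KL$ times. In the last pass there is no split, so for every $\ell$ all rounds are safe. By Lemmas 4.2 and 4.4, w.o.p. each call in this pass returns a set $W$ with $|W^c|=o(n)$ and $\|X_W\|\le d_0^{0.99}$. Then (5) gives $\|E_{W\setminus J}\|=o(d)$.

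Suppose $\phi(i)=\phi(j)$ for some $i\ne j$. The rows of $\Pi M^\ell\Pi$ for clusters $i$ and $j$ then coincide. By (A2), for some $\ell$ the matrix $E$ has a cluster block whose constant value is at least $c\bar p$ in absolute value. This forces $\|E_{W\setminus J}\|\ge cd$, a contradiction.

So $\phi$ is a bijection, and Lemma 4.3(b) gives the bound on $\hat p$. ∎

## D Running Time and Proofs of the Corollaries

**Running time.** We work on $\Omega$, which has probability $1-o(1)$. Put $T=n+|\mathcal E|$.

A call to Prune or Sweep costs $O(T)$, and there are $O(\log n)$ such calls. The veto step costs $O(T)$, as does a test implemented by bucketing the entries of $z$. A product with $X_W$ costs $O(T)$ because $\hat M^\ell$ is constant on at most $K^2$ blocks. Since $Rq=O(\log^2n)$, a round costs $O(T\log^2n)$, including its tests and sampling. There are $O(1)$ calls to Filter, each with $O(\log n)$ rounds. The total is $O(T\log^3n)$.

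Now let $m=0$. Every pruning step for $V_1$ or $V_2$ starts from a node of $Q$, so each of these sets misses at most $2n/d^2$ nodes. Item 3 of Proposition 4.1 therefore applies to them.

- In Algorithm 2, $\|\hat M^\ell-\Pi M^\ell\Pi\|_F\le C\sqrt\rho\,d$. So (5) holds with $J=\emptyset$.
- In Step 4, $|U|\le Cn/d^2$, and so $\|X\|\le C\sqrt d+Cd\sqrt{|U|/n}\le C\sqrt d$.

Every round without a split is thus safe for $J=\emptyset$, and by Lemma 4.4 it must return. Each call has a single round, and the total is $O(T\log^2n)$. ∎

**Proof of Corollary 1.3.** For small fixed $\gamma$ we have $ne^{-(1-\gamma)nD}=o(s)$. If $m=o(s\sqrt d)$, then $m=o(n/\sqrt d)$, and Theorem 1.2 gives expected error $o(s)$.

Otherwise $m\ge as\sqrt d$ along a subsequence, for some constant $a\in(0,1]$. The budget $\lfloor as\sqrt d\rfloor$ lies in the range of Theorem 1.1, which gives expected error $\Omega(s)$. ∎

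**Proof of Corollary 1.4.** Put $b=(n/m)^2/\log(n/m)$. Compute $d_0$, keep each edge independently with probability $\min(1,b/d_0)$, and run RIAC on the result.

On $\Omega$, Lemma 4.3(a) shows that w.o.p. $d_0$ is one of $O(1)$ powers of two of order $d$. For each fixed such value, the thinned data form a corrupted LSBM satisfying (A1) and (A2). Its degree parameter is $d'\asymp\min(d,b)$, so $m=o(n/\sqrt{d'})$.

Apply Theorem 1.2 with $\gamma/2$ and $r+1$. If the retention probability is $1$, it gives the claim directly. Otherwise its first two terms are at most $ne^{-cb}+Cm/\sqrt b=O(m/\sqrt b)$. Sum over the possible values of $d_0$ and add $n\mathbb P(\Omega^c)$. ∎

## E Proof of Theorem 1.1

Let $c_0$ be a small constant, and take $C=1/c_0$. Put $b=\lceil\sqrt d\rceil$ and $g=\lfloor c_0m/d\rfloor\ge c_0m/(2d)$. Arrange $gb^2\le4c_0m$ fixed nodes into $g$ grids of size $b\times b$, and let $O$ be the set of other nodes. A *line* is a row or a column of a grid. We construct the observation and the clean data jointly.

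**The observation.** Draw the LSBM on $O$. Independently for each line $\nu$, draw a *template*: a cluster $\kappa_\nu\sim\alpha$, and independent labels $y_{\nu w}\sim p(\kappa_\nu,\sigma(w),\cdot)$ for $w\in O$. Define $x^*$ as follows.

- Inside $O$, it equals the clean labeling.
- Between two grid nodes, it equals $0$.
- Between $w\in O$ and the grid node on lines $\nu$ and $\nu'$, it equals $\max(y_{\nu w},y_{\nu'w})$.

**The clean data.** In each grid, independently choose one of the $2b$ lines uniformly at random, and call its nodes *targets*. Each target takes its cluster, and its clean labels to $O$, from the template of the *other* line through it. Draw all remaining clusters and clean labels from the model. Distinct targets use distinct templates, so the clean data follow the LSBM exactly.

**The adversary.** Let $B$ consist of:

- the grid nodes that are not targets;
- the nodes $w\in O$ with $y_{\nu w}\ne0$ for some chosen line $\nu$;
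- the targets with a clean edge to another target.

Then $x^*$ and $x^0$ agree on every pair disjoint from $B$. The adversary samples the auxiliary variables from their conditional law given the clean data. It presents $x^*$ if $|B|\le m$, and does nothing otherwise.

We have $\mathbb E|B|\le gb^2+gLd\le(4+L)c_0m$, so $\mathbb P(|B|>m)\le(4+L)c_0$. Since $m\le n/\sqrt d$, the expected number of targets in $B$ is at most
$$(gb)^2L\bar p\le2Lc_0\,gb.$$

**The error.** Let $\hat\sigma$ be the algorithm's output on $x^*$. Let $\theta^*$ be an injection minimizing its disagreement with $\sigma$ on $O$, with a fixed tie-breaking rule. Let $N\le gb$ be the number of targets $v$ with $\hat\sigma(v)\ne\theta^*(\sigma(v))$.

The chosen lines are independent of the templates, $\hat\sigma$ and $\theta^*$. Consider the node on lines $\nu$ and $\nu'$. With probability $1/(2b)$ it is a target in cluster $\kappa_\nu$, and with probability $1/(2b)$ it is a target in cluster $\kappa_{\nu'}$. If these clusters differ, it is misclassified in at least one of the two cases. Therefore
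$$\mathbb EN\ge gb^2\cdot\frac{1-\|\alpha\|^2}{2b}.$$

It remains to pass from $\theta^*$ to the injection in the definition of the error. Suppose that $|B|\le m$ and that each cluster has at least $\alpha_{\min}n/2$ nodes in $O$. The latter holds with probability $1-o(1)$.

If $\varepsilon^\pi(n)\ge\alpha_{\min}n/8$, then $\varepsilon^\pi(n)\ge N$. Otherwise the injection attaining $\varepsilon^\pi(n)$ makes fewer than $\alpha_{\min}n/4$ errors on $O$. Every other injection then makes more than $\alpha_{\min}n/4$ errors there, so the optimal one is $\theta^*$. In both cases, $\varepsilon^\pi(n)$ is at least $N$ minus the number of targets in $B$. Hence
$$\mathbb E[\varepsilon^\pi(n)]\ge gb\left(\frac{1-\|\alpha\|^2}{2}-(4+3L)c_0-o(1)\right)\ge\frac{cm}{\sqrt d}$$
for $c_0$ small enough. ∎
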